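# Bounding Node Influence on Graphs Using Harmonic Centroids

Claude

*Autonomous unpublished manuscript*

## Abstract

Active search on an $n$-node Gaussian random field can be guided by the Σ-optimality score. This score is the predictive standard deviation of a label times the *influence* of its node, which measures how far that label moves the predictions on the whole graph. Influence can be almost $n$, and the existing analysis has to truncate it. We ask how small $t$ queries can make the influence of all remaining nodes at once. We prove that $n/(t+1)$ is attainable on every weighted graph and at every noise level, and that no smaller bound holds. It suffices to query any $t$ nodes that locally minimize the sum of the entries plus the trace of their prior covariance block.

More generally, every finite irreducible reversible Markov chain, started from any distribution, has $t$ states such that no other state is visited before all of them with probability above $1/(t+1)$. This extends Jordan's centroid theorem from trees to all graphs, and improves the bound $4.9108/t$ available from social choice. We also prove that greedy Σ-optimality selects fewer than $2n/k$ nodes of influence above $k$ in its entire run, and that the constant 2 is sharp.

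## 1 INTRODUCTION

When labels are expensive and instances are linked by similarity, a learner relies on each label to speak for many unlabeled instances. Early in a search this is welcome. Later it is a warning sign: if one unseen label could still overturn the predictions on a large part of the data, then the earlier queries have missed something.

Ma et al. (2015) build this idea into active search on graphs. Their exploration term multiplies the usual standard deviation by a factor that we call the influence of the node. To obtain a regret bound, their algorithm GP-SOPT.TT caps the factor at a threshold $k$. They report that in experiments the cap stops affecting almost all nodes within some tens of rounds.

This observation suggests an extremal question. *How many queries are needed before no node at all has influence above $k$?* On a tree, about $n/k$ noiseless queries cut the graph into pieces of size at most $k$, which is enough. General graphs have no small separators, so this argument does not extend. Random queries fail even on a star, where they usually miss the center.

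We show that the count suggested by trees is nevertheless correct for all graphs:

> On every weighted graph, some $t$ queries bring the influence of every other node down to at most $n/(t+1)$. The complete graph shows that this is best possible for every $n$ and $t$.

The queries can be found by exchanging one node at a time, and they do not depend on the noise level. The proof also gives a centroid theorem for reversible Markov chains and a sharp bound on conditional correlations in walk-summable Gaussian models.

Our second result concerns the Σ-optimality score itself. Selecting by the uncapped score exceeds influence $k$ in fewer than $2n/k$ rounds, whatever the edge weights. Selecting by variance, or by the capped score, can exceed influence $n/4$ in about $n/2$ rounds.

Section 2 reviews earlier work and Section 3 defines influence. Section 4 gives the algorithms and their guarantees. Section 5 contains the matching examples, and the appendices contain the main proofs.

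## 2 RELATED WORK

Ma et al. (2013) studied Σ-optimality on the Gaussian random fields of Zhu et al. (2003), and proved that greedy selection approximately maximizes the reduction in survey risk. Wang et al. (2013) used a quantity close to influence as an exploration bonus. Ma et al. (2015) proved that posterior covariances are nonnegative and dominated by the variances, which bounds influence by $n$.

Vassio et al. (2014) studied the noiseless quantity in opinion dynamics under the name *harmonic influence*. They, Yi et al. (2019) and Boyd et al. (2024) consider where to place agents against fixed opponents. Yi et al. (2019) give a formula for one agent against one opponent, from which the case $t=1$ of our random-walk theorem follows for a uniform start. A related ordering of nodes by hitting times is due to Coppersmith et al. (1993). Benjamini and Yadin (2014) bound the harmonic measure of points in arbitrary sets, assuming a spectral gap. We choose the set and make no such assumption.

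The best general bound we know of comes from committee selection. View each trajectory of a random walk as a voter who ranks the nodes by first visit. Then we are asking for $t$ nodes such that few voters prefer any one outsider to all of them. For arbitrary rankings, Jiang et al. (2020) bounded this fraction by $16/t$, and Charikar et al. (2025) by $9.8217/t$. The ideas of Song et al. (2025) give $4.9108/t$ (Charikar et al., 2026). A *random* committee can achieve $1/(t+1)$ in expectation against each fixed outsider (Jiang et al., 2020), but a single committee cannot in general beat $2/(t+1)$ (Charikar et al., 2025). We show that for reversible walks a single committee achieves $1/(t+1)$.

Pinning lemmas (Montanari, 2008; Raghavendra and Tan, 2012) show that conditioning on a few random coordinates weakens dependence on average. Our bound covers a narrower class of distributions, but it holds at every node and has the exact constant.

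Our design criterion is a relative of weighted Fekete points (Saff and Totik, 1997) and of kernel herding (Chen et al., 2010). Combining an extremal configuration with a maximum principle is a classical device of potential theory. The charging argument in Appendix C resembles the voter loads in Phragmén's rule (Brill et al., 2017).

## 3 PROBLEM SETUP

Let $\mathcal G$ be a graph on a set $\mathcal V$ of $n$ nodes, with symmetric nonnegative weights, Laplacian $\boldsymbol{\mathcal L}$ and largest weighted degree $d_{\max}$. We write $S+v$ and $S-v$ for adding and removing a node, and $\mathbf C[S]$ for a principal submatrix.

### 3.1 GAUSSIAN RANDOM FIELD PRIOR

We use the model of Ma et al. (2015). For $\omega_0>0$ and $\sigma_n\ge0$,

$$
\mathbf f\sim\mathcal N(\mu_0\mathbf 1,\mathbf C_0),\qquad \mathbf C_0=(\boldsymbol{\mathcal L}+\omega_0\mathbf I)^{-1},\qquad y(v)=f(v)+\epsilon_v, \tag{1}
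$$

where the $\epsilon_v\sim\mathcal N(0,\sigma_n^2)$ are independent. Each node is queried at most once. Given the labels on $S$, let $\boldsymbol\mu_S$ and $\mathbf C_S$ be the posterior mean and covariance of $\mathbf f$, and let $\sigma_S^2(v)=C_S(v,v)$.

### 3.2 POSTERIOR INFLUENCE

For $v\notin S$, the **influence** and the **Σ-optimality score** are

$$
h_S(v)=\frac{\sum_{v'}C_S(v,v')}{\sigma_S^2(v)+\sigma_n^2},\qquad s_S(v)=h_S(v)\sqrt{\sigma_S^2(v)+\sigma_n^2}. \tag{2}
$$

The score is the exploration term of vanilla GP-SOPT. Since $\mathbf C_S$ has nonnegative entries, the one-step update gives

$$
\|\boldsymbol\mu_{S+v}-\boldsymbol\mu_S\|_1=h_S(v)\,|y(v)-\mu_S(v)|.
$$

Influence is thus the total change in the predictions per unit of surprise in one label. It lies in $[0,n]$ and never increases as $S$ grows (Lemma 8).

The exploration term of GP-SOPT.TT is

$$
\sigma_S(v)\,\min\Big\{k,\ \sum_{v'}C_S(v,v')/\sigma_S^2(v)\Big\}. \tag{3}
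$$

We call an unqueried node **heavy** if $h_S(v)>k$. When $\sigma_n=0$, these are exactly the nodes at which the threshold in (3) is active.

## 4 METHOD

We measure a set of nodes by

$$
J(S)=\tfrac12\big(\mathbf 1^\top\mathbf C_0[S]\,\mathbf 1+\operatorname{tr}\mathbf C_0[S]\big). \tag{4}
$$

A **harmonic centroid** is a set $S$ such that no exchange of a member for a non-member lowers $J$. One exists of every size, since a global minimizer qualifies. Put $\beta=\sigma_n^2+1/(d_{\max}+\omega_0)$.

**Algorithm 1** Centroid exchange

**input** $\mathbf C_0$, budget $1\le t<n$, tolerance $\varepsilon\ge0$

1. Let $S$ be any set of $t$ nodes.
2. While some exchange lowers $J(S)$ by more than $\varepsilon\beta$, perform it.

**output** $S$.

**Algorithm 2** Σ-optimality on heavy nodes

**input** $\mathbf C_0$, $\sigma_n$, threshold $0<k<n$

1. Let $S=\emptyset$.
2. While a heavy node exists, add to $S$ a heavy node with the largest score $s_S(v)$.

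**output** $S$.

Neither algorithm needs the values of the labels. Given $\mathbf C_0$, an iteration takes $O(nt)$ arithmetic operations in Algorithm 1 and $O(n^2)$ in Algorithm 2.

### 4.1 DISCUSSIONS

In any set $T$ of $t+1$ nodes, the influences $h_{T-v}(v)$ sum to at most $n$. A random node therefore has expected influence at most $n/(t+1)$ against a random set of $t$ others. The difficulty is to obtain the same number for *every* node against *one* set. Both terms of (4) are needed for this, as paths with $\sigma_n=0$ and $\omega_0\to0$ illustrate.

**Case 1.** The trace alone prefers nodes of small prior variance. On a long path it selects $t$ adjacent nodes in the middle, and leaves a node of influence about $(n-t)/2$.

**Case 2.** The sum of the entries alone is the herding objective. On the path $1,2,3,4$ it does not distinguish $\{2,3\}$ from $\{1,4\}$ in the limit. The second set leaves influence $3/2$, above the target $4/3$.

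**Case 3.** With equal weight on the two terms, $J(T)-J(T-x)$ is exactly the row sum of $\mathbf C_0[T]$ at $x$. The inverse of this block has the sign pattern of a Laplacian, so it obeys a maximum principle. We use that principle to show that a node with the largest row sum has influence at most $n/|T|$. If $S$ is a harmonic centroid, then every outsider $v$ has the largest row sum in $S+v$.

### 4.2 INFLUENCE ANALYSIS

We first bound the work of Algorithm 1. Let $\lambda_2\ge\omega_0$ be the second smallest eigenvalue of $\boldsymbol{\mathcal L}+\omega_0\mathbf I$.

**Lemma 1.** *Algorithm 1 terminates. If $\varepsilon>0$, it makes at most $t/(\varepsilon\beta\lambda_2)$ exchanges.*

*Proof.* Each exchange lowers $J$, so no set is repeated. Write $\mathbf C_0=\mathbf 1\mathbf 1^\top/(n\omega_0)+\mathbf C^\perp$, where $0\preceq\mathbf C^\perp\preceq\mathbf I/\lambda_2$. On sets of size $t$, the first part contributes a constant to $J$ and the second contributes a number in $[0,t/\lambda_2]$. □

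For $\sigma_n>0$ this is at most $t/(\varepsilon\sigma_n^2\omega_0)$, independently of the graph. Our main result follows.

**Theorem 2.** *Let $S$ be the output of Algorithm 1. For every $S'\supseteq S$ and every $v\notin S'$,*

$$
h_{S'}(v)\le(1+\varepsilon)\,\frac{n}{t+1}.
$$

*In particular, every harmonic centroid of size $t$ achieves $n/(t+1)$, simultaneously for all $\sigma_n\ge0$. For each $n$, $t$ and $\sigma_n$, no smaller bound is attainable on all fields (1).*

The upper bound is proved in Appendix B and the lower bound in Section 5.1. The proof allows the nodes to carry unequal masses, and allows queries to be restricted to a subset. This gives the next theorem, in which $\tau_X\ge0$ is the time of the first visit to $X$.

**Theorem 3.** *Consider a finite irreducible reversible Markov chain with any initial distribution. For every set $U$ of states and every $1\le t<|U|$, there is $S\subset U$ with $|S|=t$ such that*

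$$
\Pr(\tau_v<\tau_S)\le\frac1{t+1}\qquad\text{for all }v\in U\setminus S.
$$

On a tree with a uniform start, the case $t=1$ says that removing some node leaves components of size at most $n/2$. This is the theorem of Jordan (1869).

We can now answer the question about the threshold.

**Corollary 4.** *Suppose that $t+1\ge(n/k)\big(1+\sigma_n^2(d_{\max}+\omega_0)\big)$. Once a harmonic centroid of size $t$ has been queried, the threshold in (3) is never again active at an unqueried node. For $\sigma_n=0$ and $1\le k<n$, the worst-case number of queries needed for this is exactly $\lceil n/k\rceil-1$.*

*Proof.* Conditioning further on all other values of $\mathbf f$ shows that

$$
\sigma_S^2(v)\ge1/(d_{\max}+\omega_0)\qquad\text{for all }S\text{ and }v\notin S. \tag{5}
$$

The ratio in (3) equals $h_S(v)\big(1+\sigma_n^2/\sigma_S^2(v)\big)$. Both claims now follow from Theorem 2. □

A user may stop at any time, so it is useful to have one sequence for all budgets. The standard doubling technique (see Chrobak et al., 2008) provides one.

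**Corollary 5.** *The nodes can be ordered so that, for every $t<n$, the first $t$ queries leave all influences at most $4n/(t+1)$.*

*Proof.* List harmonic centroids of sizes $2^j-1<n$ for $j=1,2,\dots$, and then the remaining nodes, skipping repetitions. Given $t$, take the largest $j\ge0$ with $2^{j+1}-2\le t$. The first $j$ centroids have been queried, so all influences are at most $n/2^j$. Maximality of $j$ gives $t+1<2^{j+2}$. □

The theorem also applies to fields with signed interactions. A Gaussian vector is *walk-summable* (Malioutov et al., 2006) if its precision matrix stays positive definite when each off-diagonal entry is replaced by minus its absolute value.

**Corollary 6.** *For every walk-summable Gaussian vector in $\mathbb R^n$ and every $1\le t<n$, one can condition on $t$ coordinates so that the matrix of absolute correlations among the others has spectral norm at most $n/(t+1)$. This bound is sharp.*

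Our last result controls the nodes that Σ-optimality selects.

**Theorem 7.** *Fix $0<k<n$ and any sequence of distinct queries. There are fewer than $2n/k-1$ rounds in which the queried node is heavy and has the largest score among the heavy nodes. The constant 2 cannot be lowered.*

Consequently, greedy Σ-optimality selects fewer than $2n/k-1$ heavy nodes in total, even if arbitrary other queries are interleaved with its own. Also, Algorithm 2 with $k=2n/(t+2)$ removes all heavy nodes with at most $t$ queries. It therefore comes within a factor 2 of Theorem 2, using a number of operations bounded independently of the weights. The upper bound is proved in Appendix C and its sharpness in Section 5.2.

## 5 EXAMPLES

Unless stated otherwise, $\sigma_n=0$. The graphs are connected, so after the first query all posterior quantities are continuous at $\omega_0=0$. We compute there, and strict inequalities persist for small $\omega_0>0$.

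### 5.1 Limits of the Centroid Theorem

**Complete graph.** With unit weights, $\mathbf C_0=(\mathbf I+\mathbf 1\mathbf 1^\top/\omega_0)/(n+\omega_0)$. Regress $\mathbf 1^\top\mathbf f$ on any $t+1$ labels. By symmetry the coefficients are equal, so for every $\sigma_n\ge0$, every $S$ of size $t$ and every $v\notin S$,

$$
h_S(v)=\frac{n+\omega_0}{t+1+\omega_0\big(1+\sigma_n^2(n+\omega_0)\big)}\ \longrightarrow\ \frac n{t+1}\qquad(\omega_0\to0).
$$

For $\sigma_n=0$, this is also the common row sum of the conditional correlation matrix. Hence Theorems 2 and 3 and Corollary 6 are sharp.

**Nested sets.** Take a center with three legs of two nodes each, so that $n=7$. To achieve $7/2$, the first query must be the center. After two more queries some leg is untouched, and its inner node has influence $2>7/4$. The factor 4 in Corollary 5 therefore cannot be replaced by 1.

**Non-reversible chains.** For odd $t$, take $(t+1)/2$ disjoint directed cycles of length $\ell$, with a uniform start. Some cycle contains at most one node of $S$. That node's predecessor, or any node of the cycle if there is none, is visited before $S$ with probability at least $2(1-1/\ell)/(t+1)$. A small restart probability makes the chain irreducible and changes this bound arbitrarily little. So Theorem 3 needs reversibility. The example adapts the cyclic elections discussed by Charikar et al. (2025).

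**General Gaussians.** Take $n$ linear forms in general position in $t+1$ independent normal variables. Given any $t$ of the forms, the others are perfectly correlated, so the norm in Corollary 6 is $n-t$. Adding a little independent noise makes the vector nondegenerate and changes this norm arbitrarily little.

### 5.2 Greedy Selection Rules

**Binary tree.** Take the complete binary tree with $n=2^D-1$ nodes, and give weight $n^i$ to the edges entering depth $i$. Run Algorithm 2 with $k=2^j-2$, where $2\le j<D$.

For small $\omega_0$, all nodes are initially heavy. Since $\mathbf C_0\mathbf 1=\mathbf 1/\omega_0$, the first query minimizes $C_0(v,v)=J(\{v\})$. By Theorem 2 it is the root, because any other choice leaves its parent with influence at least $(n+1)/2$.

Suppose the unqueried nodes form complete subtrees. Consider one of size $p$, whose top node $x$ is joined to its queried parent by resistance $r$. Then $h_S(x)=p$ and $s_S^2(x)=rp^2$. A proper descendant $w$ lies at resistance $\theta r$ from $x$, with $0<\theta<1/(n-1)$, and

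$$
\sigma_S^2(w)=r(1+\theta),\qquad \sum_{v'}C_S(w,v')\le r\big(p+\theta(p-1)/2\big).
$$

Thus $h_S(w)<p$. Also $s_S^2(w)<rp^2$, because $\theta(p-1)^2<4p$. By induction, the algorithm queries only top nodes, and it queries every node whose subtree has more than $k$ nodes. There are $2(n+1)/(k+2)-1$ of these. Letting $k$ and $n/k$ grow shows that the constant in Theorem 7 is sharp.

**Weighted star.** Give leaf $i$ weight $2^i$ for $1\le i<n$. Use leaf 1 as a warm start and let $k=n/4$. Once leaves $1,\dots,i-1$ are queried, leaf $i$ has the largest variance, and its influence is

$$
1+(n-i)\frac{2^i}{2^{i+1}-2}>\frac{n-i}2 .
$$

Maximizing either the variance or the capped term (3) therefore selects a heavy node for every $2\le i\le n/2$. By Theorem 7, maximizing the uncapped score does so at most six times.

## 6 CONCLUSION AND DISCUSSIONS

We determined how far $t$ queries can reduce the largest influence in a Gaussian random field. The worst-case value is $n/(t+1)$, regardless of expansion, degrees, weights or noise. Greedy Σ-optimality, restricted to heavy nodes, attains it within a sharp factor of 2.

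These results concern exploration. We do not claim a new regret bound, and Theorem 7 does not count rounds in which the exploitation term overrides the order of the scores.

Two questions remain. We do not know whether the exact bound $n/(t+1)$ can be attained in polynomial time for arbitrary weights. We also do not know the best constant in Corollary 5, which lies in $(1,4]$.

## A Predictive Covariance Matrix

We work in a setting that absorbs the noise. Call $\mathbf Q$ an *augmented Laplacian* if it is symmetric positive definite, its off-diagonal entries are nonpositive, and $\mathbf Q\mathbf 1\ge0$. Let $\mathbf z$ be a centered Gaussian vector indexed by a finite set $W$, with such a precision matrix $\mathbf Q$ and with covariance $\mathbf K$.

Fix masses $\mathbf m\ge0$ with total $M>0$, and put $F=\mathbf m^\top\mathbf z$. Let $U\subseteq W$ be the coordinates that may be queried. Write $\mathbf K_S$ for the covariance of $\mathbf z$ given $\mathbf z_S$. For $v\notin S$, define

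$$
\phi_{S,v}(x)=\frac{K_S(x,v)}{K_S(v,v)},\qquad h_S(v)=\sum_xm_x\,\phi_{S,v}(x),\qquad s_S(v)=h_S(v)\sqrt{K_S(v,v)}. \tag{6}
$$

After centering, model (1) is a special case with $M=n$. If $\sigma_n=0$, take $\mathbf z=\mathbf f$, $\mathbf m=\mathbf 1$ and $U=W$. If $\sigma_n>0$, take $\mathbf z=(\mathbf f,\mathbf y)$, with one label per node. Its precision matrix has the quadratic form

$$
\mathbf f^\top(\boldsymbol{\mathcal L}+\omega_0\mathbf I)\mathbf f+\sigma_n^{-2}\sum_v\big(y(v)-f(v)\big)^2,
$$

so it is an augmented Laplacian. Put mass 1 on each $f(v)$ and mass 0 on each $y(v)$. Let $U$ be the label coordinates, which we identify with the nodes. Then (6) agrees with (2).

The following facts are standard; compare Ma et al. (2013, 2015).

**Lemma 8.** *Let $T\subseteq W$ be nonempty.*

*(i) For every $x$, we have $\mathbb E[z_x\mid\mathbf z_T]=\sum_{v\in T}\phi_{T-v,v}(x)\,z_v$. The coefficients are nonnegative and sum to at most 1. Hence $\mathbb E[F\mid\mathbf z_T]=\sum_{v\in T}h_{T-v}(v)\,z_v$, with nonnegative coefficients that sum to at most $M$.*

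*(ii) $\mathbf K[T]^{-1}$ is an augmented Laplacian, and its diagonal entry at $v$ is $1/K_{T-v}(v,v)$.*

*(iii) For any $S$ and distinct $l,v\notin S$, we have $h_{S+l}(v)\le h_S(v)$.*

*Proof.* Conditioning on $z_v$ last identifies its coefficient in (i). The remaining claims of (i) are trivial for $x\in T$.

Let $O=W\setminus T$. Write $\mathbf Q_{OO}=\mathbf D-\mathbf N$, where $\mathbf D$ is the diagonal part and $\mathbf N\ge0$. By positive definiteness, the largest eigenvalue of $\mathbf D^{-1/2}\mathbf N\mathbf D^{-1/2}$ is below 1. By Perron–Frobenius, so is its spectral radius. The Neumann series therefore converges and gives $\mathbf Q_{OO}^{-1}\ge0$ entrywise.

The regression matrix $\boldsymbol\Pi=-\mathbf Q_{OO}^{-1}\mathbf Q_{OT}$ is thus nonnegative. Multiplying $\mathbf Q_{OO}\mathbf 1+\mathbf Q_{OT}\mathbf 1\ge0$ by $\mathbf Q_{OO}^{-1}$ gives $\boldsymbol\Pi\mathbf 1\le\mathbf 1$. This proves (i).

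For (ii), the Schur complement formula gives $\mathbf K[T]^{-1}=\mathbf Q_{TT}+\mathbf Q_{TO}\boldsymbol\Pi$. Its off-diagonal entries are nonpositive, and its row sums are at least $\mathbf Q_{TT}\mathbf 1+\mathbf Q_{TO}\mathbf 1\ge0$. The diagonal entries of any precision matrix are reciprocal conditional variances.

For (iii), take the conditional expectation of $\mathbb E[F\mid\mathbf z_{S+l+v}]$ given $\mathbf z_{S+v}$, and compare coefficients of $z_v$:

$$
h_S(v)=h_{S+l}(v)+h_{S+v}(l)\,\phi_{S,v}(l)\ge h_{S+l}(v).\qquad\square
$$

## B Centroid Bound

Fix $t$ and put $\kappa=M/(t+1)$. For $X\subseteq W$, define

$$
P(X)=\sum_{x\in X}\operatorname{Cov}(F,z_x)-\frac\kappa2\Big(\mathbf 1^\top\mathbf K[X]\mathbf 1+\operatorname{tr}\mathbf K[X]\Big).
$$

**Lemma 9.** *If $|S|=t$, $v\notin S$ and $T=S+v$, then*

$$
\max_{x\in T}P(T-x)-P(S)\ \ge\ \big(h_S(v)-\kappa\big)\,K_S(v,v).
$$

*In particular, a maximizer of $P$ over the $t$-subsets of $U$ satisfies $h_S(v)\le\kappa$ for all $v\in U\setminus S$.*

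*Proof.* For $x\in T$, let $\eta_x=h_{T-x}(x)$ and

$$
u_x=P(T)-P(T-x)=\operatorname{Cov}(F,z_x)-\kappa\sum_{x'\in T}K(x,x').
$$

By Lemma 8(i), $\operatorname{Cov}(\mathbf z_T,F)=\mathbf K[T]\boldsymbol\eta$. With $\boldsymbol\Lambda=\mathbf K[T]^{-1}$, it follows that

$$
\boldsymbol\Lambda\mathbf u=\boldsymbol\eta-\kappa\mathbf 1. \tag{7}
$$

The vector $\mathbf g=\boldsymbol\Lambda\mathbf 1$ is nonnegative by Lemma 8(ii), and it is nonzero because $\boldsymbol\Lambda$ is invertible. Summing the rows of (7) gives

$$
\mathbf g^\top\mathbf u=\sum_{x\in T}\eta_x-M\le0 .
$$

Hence $u_*=\min_xu_x\le0$. Row $v$ of (7) now gives

$$
h_S(v)-\kappa=\sum_{x\in T}\Lambda_{vx}(u_x-u_*)+u_*g_v\ \le\ \Lambda_{vv}(u_v-u_*),
$$

since the off-diagonal entries of $\boldsymbol\Lambda$ are nonpositive. Finally, $\Lambda_{vv}=1/K_S(v,v)$ and $u_v-u_*=\max_xP(T-x)-P(S)$. □

*Proof of Theorem 2.* In model (1), $\operatorname{Cov}(F,y(v))=(\mathbf C_0\mathbf 1)_v=1/\omega_0$ for every node. On sets of size $t$, therefore,

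$$
P(S)=t/\omega_0-\kappa t\sigma_n^2-\kappa J(S).
$$

When Algorithm 1 stops, the left side of Lemma 9 is at most $\kappa\varepsilon\beta$. By (5), $K_S(v,v)=\sigma_S^2(v)+\sigma_n^2\ge\beta$. Hence $h_S(v)\le(1+\varepsilon)\kappa$, and Lemma 8(iii) extends this to supersets of $S$. Every harmonic centroid is a possible output for $\varepsilon=0$, and $J$ does not involve $\sigma_n$. □

*Proof of Theorem 3.* The chain is the random walk on a connected weighted graph, possibly with loops. Let $\boldsymbol{\mathcal L}$ be its Laplacian and $\mathbf m$ the initial distribution, so that $M=1$. Apply Lemma 9 with $\mathbf Q=\boldsymbol{\mathcal L}+\omega\mathbf I$. Since $U$ has finitely many subsets, a single $S$ maximizes $P$ along some sequence $\omega\to0$.

The function $\phi_{S,v}$ equals 1 at $v$ and 0 on $S$, and it satisfies $(\boldsymbol{\mathcal L}+\omega\mathbf I)\phi_{S,v}=0$ elsewhere. Proper principal submatrices of $\boldsymbol{\mathcal L}$ are invertible. So $\phi_{S,v}$ converges to the harmonic function with these boundary values, which is $x\mapsto\Pr_x(\tau_v<\tau_S)$. Take the limit in $h_S(v)\le1/(t+1)$. □

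*Proof of Corollary 6.* Let $\boldsymbol\xi$ have precision $\boldsymbol\Theta$, and let $\mathbf Q$ be the positive definite matrix in the definition of walk-summability. As in Lemma 8, $\mathbf Q^{-1}\ge0$, so $\mathbf d=\mathbf Q^{-1}\mathbf 1$ is positive. Replacing $\xi_x$ by $\xi_x/d_x$ preserves correlations and turns the row sums of $\mathbf Q$ into $\mathbf d$. We may therefore assume that $\mathbf Q$ is an augmented Laplacian.

Choose $S$ by Lemma 9 for $\mathbf Q$, with $\mathbf m=\mathbf 1$ and $U=W$. Fix $v\notin S$, and put $T=S+v$ and $O=W\setminus T$. Comparing Neumann series term by term gives, entrywise,

$$
\big|\boldsymbol\Theta_{OO}^{-1}\boldsymbol\Theta_{OT}\big|\le-\mathbf Q_{OO}^{-1}\mathbf Q_{OT}.
$$

Let $\rho$ and $\sigma$ be the correlations and standard deviations of $\boldsymbol\xi$ given $\boldsymbol\xi_S$. Sum column $v$ of this inequality, and add 1 for the term $x=v$:

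$$
\sum_{x\notin S}|\rho(v,x)|\,\frac{\sigma(x)}{\sigma(v)}\le h_S(v)\le\frac n{t+1}.
$$

The symmetric matrix $|\rho|$ is thus similar to a nonnegative matrix with row sums at most $n/(t+1)$. This bounds its spectral radius, which equals its norm. □

## C Greedy Selection Bound

The next lemma shows that the Σ-optimality order governs the growth of *reciprocal* influence.

**Lemma 10.** *Let $l,v\notin S$ be distinct, with $h_S(l)>0$ and $h_{S+l}(v)>0$. If $s_S(l)\ge s_S(v)$, then*

$$
\frac1{h_{S+l}(v)}-\frac1{h_S(v)}\ \ge\ \frac{\phi_{S,l}(v)}{h_S(l)}.
$$

*Proof.* Write $r=K_S(l,l)$, $q=K_S(v,v)$, $c=K_S(l,v)$, $h=h_S(l)$ and $H=h_S(v)$. By Lemma 8, $c\ge0$ and $H>0$. The one-step update gives

$$
h_{S+l}(v)=\frac{Hq-ch}{q-c^2/r},
$$

so $Hq-ch>0$. Over a common denominator,

$$
\frac{q-c^2/r}{Hq-ch}-\frac1H-\frac c{rh}=\frac{c\,(rh^2-qH^2)}{rhH\,(Hq-ch)}.
$$

The right side is nonnegative because $rh^2-qH^2=s_S^2(l)-s_S^2(v)$. □

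*Proof of Theorem 7.* Let the queries be $v_1,\dots,v_N$. Put $S_i=\{v_1,\dots,v_i\}$ and $h_i=h_{S_{i-1}}(v_i)$, and let $I$ be the set of rounds to be counted. Define the load

$$
a_i(x)=\sum_{j\in I,\ j\le i}\frac{\phi_{S_{j-1},v_j}(x)}{h_j},\qquad x\in W.
$$

By (6), $\sum_xm_xa_N(x)=|I|$. It therefore suffices to prove that $a_i(x)<b$ for all $i$ and $x$, where $b=2/k-1/n>0$.

We use induction on $i$. The claim holds for $a_0=0$, and nothing changes when $i\notin I$. Suppose $i\in I$. The new term vanishes on $S_{i-1}$, so $a_i<b$ there.

Next consider $v_i$. By Lemma 8(iii), it was heavy in every earlier round. In each round $j\in I$ with $j<i$, its score was therefore at most that of $v_j$, and Lemma 10 gives

$$
\frac{\phi_{S_{j-1},v_j}(v_i)}{h_j}\le\frac1{h_{S_j}(v_i)}-\frac1{h_{S_{j-1}}(v_i)}.
$$

For $j\notin I$, the right side is nonnegative. Summing over $j<i$ and using $h_\emptyset(v_i)\le n$, we obtain $a_{i-1}(v_i)\le1/h_i-1/n$. Since $h_i>k$,

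$$
a_i(v_i)\le\frac2{h_i}-\frac1n<b .
$$

It remains to pass from $S_i$ to all of $W$. Because $K_S(x,v)=\operatorname{Cov}\big(z_x,\,z_v-\mathbb E[z_v\mid\mathbf z_S]\big)$, we can write $a_i(x)=\operatorname{Cov}(z_x,Z)$ for a single linear function $Z$ of $\mathbf z_{S_i}$. Replacing $z_x$ by $\mathbb E[z_x\mid\mathbf z_{S_i}]$ leaves this covariance unchanged. Lemma 8(i) then gives

$$
a_i(x)=\sum_{w\in S_i}\phi_{S_i-w,w}(x)\,a_i(w)<b,
$$

as the coefficients are nonnegative and sum to at most 1. This completes the induction, and $|I|<nb=2n/k-1$. □

## References

Itai Benjamini and Ariel Yadin. Harmonic measure in the presence of a spectral gap. arXiv:1402.0156, 2014.

Zachary M. Boyd, Nicolas Fraiman, Jeremy L. Marzuola, Peter J. Mucha, and Braxton Osting. Targeting influence in a harmonic opinion model. arXiv:2407.00213, 2024.

Markus Brill, Rupert Freeman, Svante Janson, and Martin Lackner. Phragmén's voting methods and justified representation. In *AAAI*, 2017.

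Moses Charikar, Alexandra Lassota, Prasanna Ramakrishnan, Adrian Vetta, and Kangning Wang. Six candidates suffice to win a voter majority. In *STOC*, 2025.

Moses Charikar, Prasanna Ramakrishnan, and Kangning Wang. An exposition of five candidates suffice for a majority. arXiv:2606.14666, 2026.

Yutian Chen, Max Welling, and Alex Smola. Super-samples from kernel herding. In *UAI*, 2010.

Marek Chrobak, Claire Kenyon, John Noga, and Neal E. Young. Incremental medians via online bidding. *Algorithmica*, 50, 2008.

Don Coppersmith, Prasad Tetali, and Peter Winkler. Collisions among random walks on a graph. *SIAM Journal on Discrete Mathematics*, 6, 1993.

Zhihao Jiang, Kamesh Munagala, and Kangning Wang. Approximately stable committee selection. In *STOC*, 2020.

Camille Jordan. Sur les assemblages de lignes. *Journal für die reine und angewandte Mathematik*, 70, 1869.

Yifei Ma, Roman Garnett, and Jeff Schneider. Σ-optimality for active learning on Gaussian random fields. In *NIPS*, 2013.

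Yifei Ma, Tzu-Kuo Huang, and Jeff Schneider. Active search and bandits on graphs using sigma-optimality. In *UAI*, 2015.

Dmitry M. Malioutov, Jason K. Johnson, and Alan S. Willsky. Walk-sums and belief propagation in Gaussian graphical models. *Journal of Machine Learning Research*, 7, 2006.

Andrea Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19, 2008.

Prasad Raghavendra and Ning Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

Edward B. Saff and Vilmos Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.

Haoyu Song, Thành Nguyen, and Young-San Lin. A few good choices. arXiv:2506.22133, 2025.

Luca Vassio, Fabio Fagnani, Paolo Frasca, and Asuman Ozdaglar. Message passing optimization of harmonic influence centrality. *IEEE Transactions on Control of Network Systems*, 1, 2014.

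Xuezhi Wang, Roman Garnett, and Jeff Schneider. Active search on graphs. In *KDD*, 2013.

Yuhao Yi, Timothy Castiglia, and Stacy Patterson. Shifting opinions in a social network through leader selection. arXiv:1910.13009, 2019.

Xiaojin Zhu, Zoubin Ghahramani, and John Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. In *ICML*, 2003.
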